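# Fans, Bundles and Planar Graphs: When Separable Convex Mixed-Integer Optimization Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brand, Koutecký, Lassota and Ordyniak showed that mixed-integer programs with fractional data do not behave like integer programs. With small coefficients, programs with few rows and 2-stage stochastic programs are polynomial, but $n$-fold programs are NP-hard. We determine where the boundary lies.

Fix any minor-closed class of matroids and any $\kappa\ge2$. Consider mixed-integer programs with separable convex piecewise-linear objectives whose constraint matrix has its matroid in the class and has circuits with entries of absolute value at most $\kappa$. We prove a trichotomy. The problem is polynomial if the class omits a member of each of three explicit families: the fans and two kinds of bundles. It is NP-hard for half-integral data if the class contains all planar graphs. For every other class it is NP-hard and pseudo-polynomial.

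Only the fans need a nonlinear objective. On the systems that define them, linear optimization is polynomial for all rational data, while separable convex optimization is NP-hard.

## 1 Introduction

We study the mixed-integer program

$$\min f(x)=\sum_{v=1}^n f_v(x_v):\quad Ex=b,\quad l\le x\le u,\quad x_v\in\mathbb Z\ \text{ for } v\in I. \tag{MIP}$$

Here $E\in\mathbb Q^{m\times n}$, the vectors $b,l,u$ are rational and finite, and $I\subseteq[n]$ is part of the input. Each $f_v$ is convex and piecewise linear, and is given by its rational breakpoints and values. All numbers are written in binary.

For pure integer programs, the main tractable classes are well known. Lenstra [21] handles few variables. Hochbaum and Shanthikumar [18] handle totally unimodular (TU) matrices. A long line of work, see [12], handles matrices with small coefficients and small primal or dual treedepth, such as 2-stage stochastic and $n$-fold matrices. The treedepth results extend to mixed-integer linear programs with integral data [2].

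With fractional data or convex objectives, these classes behave differently from one another. Conforti, Di Summa, Eisenbrand and Wolsey [6] proved that mixed-integer feasibility is NP-complete for network matrices and half-integral right-hand sides. Brand, Koutecký, Lassota and Ordyniak [1] proved that the $n$-fold case is NP-hard for blocks of constant size. They also gave polynomial algorithms, under bounded coefficients, for a fixed number of rows and for linear 2-stage stochastic programs with fixed block dimensions. Zambelli [24] recently solved the dual network case, in which integrality may be imposed on node potentials but not on slacks.

Each of these results concerns one class. Which property of the constraint matrix decides whether (MIP) is tractable?

Matroids are a natural language for this question. Row operations do not change (MIP), and they do not change the column matroid $M(E)$. Fixing a variable deletes an element of $M(E)$, and eliminating an unconstrained variable contracts one. We therefore consider minor-closed classes of matroids. For pure integer programs, matroid parameters were used in [3, 5, 8].

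We also need a measure of coefficient size that is invariant under row operations. A *circuit* of $E$ is a nonzero vector in $\ker E$ of minimal support with coprime integer entries. Let $c_\infty(E)$ be the largest absolute value of an entry of a circuit, or $1$ if there is no circuit. It is $1$ for TU matrices. It is bounded for integer matrices with bounded subdeterminants [13], and for those with small coefficients and small primal or dual treedepth [12].

For a class $\mathcal M$ of matroids closed under isomorphism and minors, let $\mathrm{MIP}(\mathcal M,\kappa)$ be (MIP) restricted to matrices with $M(E)\in\mathcal M$ and $c_\infty(E)\le\kappa$.

### 1.1 Our Contributions

**A trichotomy.** Besides planar graphs, three families of matroids govern the answer.

The *fan* $\mathsf F_k$ is the cycle matroid of a $k$-vertex path together with one more vertex joined to all of the path. Fans describe inventory balance. Indeed, the matroid of the system

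$$t_i=t_{i-1}+\alpha_ix_i+b_i\qquad(i\in[k]), \tag{1}$$

with variables $t_0,\dots,t_k,x_1,\dots,x_k$ and coefficients $\alpha_i\ne0$, arises from $\mathsf F_{k+2}$ by contracting the two end edges of the path.

For $\gamma\in\{0,1\}$, the *bundle* $\mathsf B_k^\gamma$ is the matroid of the system

$$x_0=\sum_{i=1}^k(y_i+\gamma z_i),\qquad s_i=y_i-z_i\quad(i\in[k]). \tag{2}$$

It is the parallel connection at $x_0$ of $k$ copies of a four-element matroid. For $\gamma=0$ this is a triangle in which one edge other than $x_0$ is doubled. For $\gamma=1$ it is the uniform matroid $U_{2,4}$.

The *denominator* $D$ of an instance is the least positive integer such that $Db\in E\mathbb Z^n$ and all bounds and breakpoints lie in $\frac1D\mathbb Z$. For TU matrices, this is the common denominator of the right-hand side, the bounds and the breakpoints.

**Theorem 1.** *Let $\mathcal M$ be a minor-closed class of matroids and let $\kappa\ge2$. Exactly one of the following holds.*

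1. *$\mathcal M$ omits some $\mathsf F_k$, some $\mathsf B^0_k$ and some $\mathsf B^1_k$. Then $\mathrm{MIP}(\mathcal M,\kappa)$ is solvable in polynomial time.*
2. *$\mathcal M$ contains one of these three families entirely, but omits the cycle matroid of some planar graph. Then $\mathrm{MIP}(\mathcal M,\kappa)$ is NP-hard, and is solvable in time polynomial in the input length and $D$.*
3. *$\mathcal M$ contains the cycle matroids of all planar graphs. Then $\mathrm{MIP}(\mathcal M,\kappa)$ is NP-hard already for $D=2$, $f=0$ and TU matrices.*

The main part of the proof is the algorithm for the first case.

**Theorem 2.** *For all fixed $\kappa$ and $k$, (MIP) is solvable in polynomial time when $c_\infty(E)\le\kappa$ and $M(E)$ has no $\mathsf F_k$, $\mathsf B_k^0$ or $\mathsf B_k^1$ minor.*

Large fans and bundles have large rank and large cocircuits, whereas bounded primal treedepth bounds the size of cocircuits [3, 10]. Hence Theorem 2 covers small coefficients with few rows, and small coefficients with bounded primal treedepth. It gives a common reason for the two polynomial cases of [1], although not their running times. The exponent must depend on the parameters unless $\mathsf{FPT}=\mathsf{W[1]}$, by [1, Theorem 3].

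The tractable matrices may have linking rows and linking columns at once, nested to bounded depth. The essential restriction is that all but boundedly many of the blocks meeting the linking rows have a single degree of freedom (Lemma 7).

**Convex versus linear objectives.** The hardness results of [1] for convex objectives already hold for linear objectives with fractional data. So do our reductions for bundles and planar graphs. Fans are different.

**Theorem 3.** *On the systems (1) with all $\alpha_i\in\{1,2\}$, (MIP) is NP-hard, even if each $f_v$ has at most two pieces. On the same systems, it is solvable in polynomial time if $f$ is linear.*

Thus convexity can cause hardness even when the linear problem is allowed arbitrary rational data. Unless $\mathsf P=\mathsf{NP}$, this can happen for $\mathrm{MIP}(\mathcal M,\kappa)$ only if $\mathcal M$ contains all fans.

**Unbounded circuits.** If the bound $\kappa$ is dropped, only Lenstra's case remains. The *corank* of $M(E)$ is $\dim\ker E$.

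**Theorem 4.** *$\mathrm{MIP}(\mathcal M,\infty)$ is solvable in polynomial time if the connected $\mathbb Q$-representable members of $\mathcal M$ have bounded corank. Otherwise it is NP-hard.*

### 1.2 Organization

Sect. 2 collects the tools. Sect. 3 gives two dynamic programs for bounded branch-width. The first is pseudo-polynomial, and the second is polynomial in the number of patterns of optimal solutions. Sect. 4 bounds this number and proves Theorem 2. Sects. 5 and 6 contain the reductions and complete Theorems 3 and 1. Sect. 7 proves Theorem 4.

## 2 Preliminaries

We follow Oxley [23] for matroid terminology. We assume that $Ex=b$ is solvable and has independent rows, so $m\le n$. For $X\subseteq[n]$, we write $E_X$ for the columns indexed by $X$ and $\langle X\rangle$ for their span. The *connectivity* of $X$ is
$$\lambda(X)=\dim\big(\langle X\rangle\cap\langle[n]\setminus X\rangle\big).$$

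**Tableaux.** Let $B$ be a basis of $M(E)$ and let $N$ be its complement. The equations are equivalent to $x_B=Tx_N+\bar b$, where $E_N=-E_BT$ and $\bar b$ depends linearly on $b$. We call $T$ a *tableau*. Its *fundamental graph* joins $v\in B$ to $j\in N$ when $T_{vj}\neq0$. This graph is connected if and only if $M(E)$ is. Every submatrix of $T$ is a tableau of a minor, and

$$\lambda(X)=\operatorname{rank}T[B\cap X,N\setminus X]+\operatorname{rank}T[B\setminus X,N\cap X]. \tag{3}$$

The following fact is known, see [13, 20].

**Lemma 1.** *If $c_\infty(E)\le\kappa$, then every tableau entry is a quotient of integers of absolute value at most $\kappa$. Moreover, $M(E)$ is representable over $\mathrm{GF}(p)$ for every prime $p>\kappa$.*

*Proof.* Each entry is a quotient of two entries of a fundamental circuit. By repeated pivoting, every nonzero subdeterminant of $T$ is, up to sign, a product of nonzero entries of tableaux. Its numerator and denominator are therefore prime to $p$. So reduction modulo $p$ preserves the set of nonsingular submatrices of $T$, and hence the matroid. ∎

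**Width and depth.** By a *branch decomposition of width $w$* we mean a rooted binary tree with leaf set $[n]$ in which the set $X$ of leaves below each node has $\lambda(X)\le w$. We identify a node with this set. The least such $w$ is the branch-width, up to the customary additive one.

Call a matroid *$(0,w)$-decomposable* if it has at most one element. Call it *$(h,w)$-decomposable* if its ground set has a partition such that

- every union of parts has connectivity at most $w$, and
- the restriction to each part is $(h-1,w)$-decomposable.

This property passes to restrictions, since deleting elements cannot increase connectivity. A matroid of *branch-depth* at most $w$ [10] is $(w,w)$-decomposable, as one sees by rooting its decomposition tree at a center.

**Proposition 1.** *Fix a finite field $\mathbb F$.*

- (a) (Geelen, Gerards, Whittle [16]) *For every planar graph $H$, the $\mathbb F$-representable matroids with no $M(H)$ minor have bounded branch-width.*
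- (b) (Gollin, Hendrey, Mayhew, Oum [17, Corollary 1.3]) *For every $k$, the $\mathbb F$-representable matroids with no $\mathsf F_k$ minor have bounded branch-depth.*

**Proposition 2** (Oum, Seymour [22])**.** *For fixed $w$, given a rank oracle for a matroid of branch-width at most $w$, a branch decomposition of width $O(w)$ can be found in polynomial time.*

A finite family of affine functions divides an affine space into *cells*, the maximal sets on which each function has a constant sign in $\{-,0,+\}$.

**Proposition 3** ([11]; see also [9, Lemma 8])**.** *In dimension $d$, any $q$ affine functions define at most $(2q+1)^d$ cells. For fixed $d$ and rational functions, the sign vectors of the cells can be listed in polynomial time.*

**Proximity.** We use the classical argument of [7, 18].

**Lemma 2.** *Let $c_\infty(E)\le\kappa$, and let $\bar x$ be an optimum of the continuous relaxation. If (MIP) is feasible, it has an optimum within $\ell_\infty$-distance $n\kappa$ of $\bar x$.*

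*Proof.* Let $x$ be an optimum. Write $x-\bar x=\sum_j\mu_jg^j$ with $\mu_j\ge0$ and at most $n$ circuits $g^j$, all sign-compatible with $x-\bar x$. Put $g=\sum_j\lfloor\mu_j\rfloor g^j$. Both $x-g$ and $\bar x+g$ lie coordinatewise between $\bar x$ and $x$. Separable convexity gives
$$f(x-g)+f(\bar x+g)\le f(x)+f(\bar x).$$
Since $f(\bar x+g)\ge f(\bar x)$ and $g$ is integral, $x-g$ is an optimum of (MIP). It satisfies $\|x-g-\bar x\|_\infty\le n\kappa$. ∎

The relaxation is a linear program. After solving it and adding integer bounds, we may assume that $u_v-l_v\le2n\kappa+2$ for all $v$. For $v\in I$, we also round the bounds inward and replace $f_v$ by its linear interpolation between integers. All our algorithms for bounded $\kappa$ begin with these steps.

**Marks and patterns.** The *marks* of $v\in I$ are the integers in $[l_v,u_v]$. The marks of $v\notin I$ are its bounds and the breakpoints between them. Each $f_v$ is affine between consecutive marks. Let $\nu$ be two plus the total number of marks. Then $\nu\ge n$, and $\nu$ is polynomial in the input length.

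A vector $x\in\mathbb R^X$ is *admissible* if it satisfies the bounds and integrality conditions on $X$. Its *pattern* records, for each $v\in X$, either the mark equal to $x_v$ or the two consecutive marks between which $x_v$ lies strictly. In the second case $v$ is *loose*. Integer variables are never loose.

To break ties, we use the vector-valued objective
$$\hat f(x)=\sum_{v\in X}\hat f_v(x_v),\qquad \hat f_v(\xi)=\big(f_v(\xi),\,\xi e_v\big)\in\mathbb R^{1+n},$$
and compare its values in the lexicographic order $\prec$. For $\beta\in\mathbb R^m$, let $\operatorname{opt}_X(\beta)$ be the minimizer of $\hat f$ over admissible $x\in\mathbb R^X$ with $E_Xx=\beta$. Whenever this compact set is nonempty, the minimizer exists and is unique.

**Lemma 3.** *Let $x=\operatorname{opt}_X(\beta)$.*

- (a) *For every $Y\subseteq X$, we have $x_Y=\operatorname{opt}_Y(E_Yx_Y)$.*
- (b) *The columns of the loose variables are linearly independent.*

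*Proof.* For (a), a better vector on $Y$ could be substituted into $x$. For (b), let $g\ne0$ be a kernel vector supported on loose variables. For small $\varepsilon>0$, the segment from $x-\varepsilon g$ to $x+\varepsilon g$ is feasible, and $\hat f$ is affine and nonconstant on it. So one endpoint is better than $x$. ∎

## 3 The Basic Case: Bounded Branch-Width

In this section $c_\infty(E)\le\kappa$, a branch decomposition of width $w$ is given, and $\kappa,w$ are constants. For a node $X$, put
$$A_X=\langle X\rangle\cap\big(b+\langle[n]\setminus X\rangle\big).$$
This is an affine space of dimension at most $w$. It contains $E_Xx_X$ for every solution $x$ of $Ex=b$. At the root it equals $\{b\}$.

### 3.1 Small Denominators

The first dynamic program follows Cunningham and Geelen [8].

**Lemma 4.** *(MIP) can be solved in time polynomial in the input length and $D$.*

*Proof.* We compute $D$ using the Hermite normal form. Let $x^0\in\frac1D\mathbb Z^n$ satisfy $Ex^0=b$, and let $x=\operatorname{opt}_{[n]}(b)$. Extend the loose variables of $x$ to a basis $B$. All marks lie in $\frac1D\mathbb Z$, and
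$$x_B-x_B^0=T(x_N-x_N^0).$$
By Lemma 1, $x\in\frac1Q\mathbb Z^n$ for $Q=D\cdot\kappa!$.

Bring $E$ into tableau form with respect to any basis. Its entries are then multiples of $1/\kappa!$ of absolute value at most $\kappa$. For each node $X$, we tabulate those $\beta\in A_X$ that equal $E_Xy$ for some admissible $y\in\frac1Q\mathbb Z^X$, each with a cheapest such $y$. At a leaf we enumerate all values. At an inner node we combine pairs of entries of its children.

Each coordinate of a tabulated $\beta$ is a multiple of $1/(Q\cdot\kappa!)$ in a fixed interval of length $O(n^2)$. A point of $A_X$ is determined by a fixed set of at most $w$ coordinates. Hence each table has $O((Dn^2)^w)$ entries. ∎

### 3.2 Computing with Patterns

For large $D$, we store patterns in place of right-hand sides. For an affine space $A\subseteq\mathbb R^m$, let $\Pi_X(A)$ be the set of patterns of the vectors $\operatorname{opt}_X(\beta)$ with $\beta\in A$.

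**Lemma 5.** *Let $P\supseteq\Pi_X(A)$ be a set of patterns on $X$. There are $O(n|P|^2)$ affine functions on $A$ whose signs at $\beta$ determine whether $\operatorname{opt}_X(\beta)$ exists and, if so, its pattern. If $A$ is rational and of fixed dimension, then $\Pi_X(A)$ can be computed from $P$ in polynomial time.*

*Proof.* By Lemma 3(b), we may discard patterns whose loose columns are dependent. For each remaining $\pi$, fix the variables that are not loose at their marks, and solve for the loose ones using a left inverse of their columns. This gives an affine map $x^\pi:A\to\mathbb R^X$. The vector $x^\pi(\beta)$ is the only possible solution of $E_Xx=\beta$ with pattern $\pi$.

On vectors of pattern $\pi$, the objective $\hat f$ agrees with an affine map. Let $\varphi^\pi$ be the composition of that map with $x^\pi$. We take the following functions of $\beta$:

- the entries of $E_Xx^\pi(\beta)-\beta$;
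- the differences between each loose entry of $x^\pi(\beta)$ and its two neighboring marks;
- the entries of $\varphi^\pi(\beta)-\varphi^{\pi'}(\beta)$, for all pairs $\pi,\pi'$.

The signs of the first two kinds tell which patterns in $P$ are attained by a solution at $\beta$. The signs of the third kind tell which of these solutions is best. As $P\supseteq\Pi_X(A)$, that solution is $\operatorname{opt}_X(\beta)$, and if no pattern is attained then $\beta$ is infeasible. To compute $\Pi_X(A)$, list the sign vectors by Proposition 3. ∎

**Lemma 6.** *(MIP) can be solved in time polynomial in the input length and in the maximum of $|\Pi_X(A_X)|$ over all nodes $X$.*

*Proof.* We compute the sets $\Pi_X(A_X)$ from the leaves upward. At a leaf, apply Lemma 5 to the set of all patterns, of which there are at most $2\nu$.

Let $X$ have children $Y$ and $Z$, and let $x=\operatorname{opt}_X(\beta)$ with $\beta\in A_X$. Then $E_Yx_Y=\beta-E_Zx_Z$ lies in $A_Y$, and likewise $E_Zx_Z\in A_Z$. Lemma 3(a) gives
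$$\Pi_X(A_X)\subseteq\Pi_Y(A_Y)\times\Pi_Z(A_Z),$$
and we apply Lemma 5 to this product.

At the root, either no pattern remains and the instance is infeasible, or one pattern $\pi$ remains and $x^\pi(b)$ is optimal. Each affine function is computed directly from the input and at most two patterns, so encoding lengths do not grow along the tree. ∎

## 4 Upper Bounds for Matrices without Fans and Bundles

We now show that the sets in Lemma 6 have polynomial size. The decompositions of this section are used only in the analysis.

### 4.1 The Structure of One Level

The first two statements below turn a partition of low connectivity into a block structure. They are a tableau version of an idea in [4, Lemma 4]. The third statement is where bundles enter.

**Lemma 7.** *Suppose $M(E)$ has no $\mathsf B_k^0$ or $\mathsf B_k^1$ minor, and its ground set is partitioned so that every union of parts has connectivity at most $w$. Then there are a basis $B$ with tableau $T$ and fundamental graph $G$, a union $S$ of at most $2w$ parts, and a set $R\subseteq B\cap S$ with $|R|\le w$, such that:*

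1. *Every component $K$ of $G-S$ lies within one part and has $\lambda(K)\le w$.*
2. *The rows of $T[R,N\setminus S]$ span the rows of $T[B\cap S,N\setminus S]$.*
3. *At most $2kw$ components of $G-S$ have both a neighbor in $R$ and two or more elements of $N$.*

*Proof.* Start with any basis $B_0$ and its tableau $T_0$. Choose a largest nonsingular square submatrix $T_0[P,Q]$, possibly empty, such that no part meets both $P$ and $Q$. Applying (3) to the union of the parts meeting $P$ gives $|P|\le w$. Let $S$ be the union of the parts meeting $P\cup Q$, and let $B=(B_0\setminus P)\cup Q$.

For $v\in B\setminus S$ and $j\in N\setminus S$, we have $T_{vj}\ne0$ if and only if $B-v+j$ is a basis. This holds if and only if $T_0[P+v,Q+j]$ is nonsingular. By maximality, that is impossible when $v$ and $j$ lie in different parts. So every component $K$ lies within one part. All edges leaving $K$ end in $S$, so (3) gives $\lambda(K)\le\lambda(S)\le w$. This proves statement 1.

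By (3), the matrix $T[B\cap S,N\setminus S]$ has rank at most $w$. Let $R$ index a basis of its rows. This gives statement 2.

If statement 3 fails, some $r\in R$ has neighbors in $2k$ components that each contain two elements of $N$. In the $i$-th component, choose a neighbor $j_i$ of $r$ and a path $j_i,v_i,j_i'$. The rows $r,v_i$ and columns $j_i,j_i'$ form the tableau of a minor. Its homogeneous equations are
$$x_r=\sum_{i=1}^{2k}\rho_i(x_{j_i},x_{j_i'}),\qquad x_{v_i}=T_{v_ij_i}x_{j_i}+T_{v_ij_i'}x_{j_i'}.$$
Here each $\rho_i$ is a nonzero linear form, and both coefficients in the second equation are nonzero.

This minor is the parallel connection at $r$ of $2k$ matroids of rank two, on the sets $\{r,j_i,j_i',v_i\}$. The three forms $x_{j_i},x_{j_i'},x_{v_i}$ are pairwise nonproportional. If $\rho_i$ is proportional to one of them, the $i$-th matroid is a triangle with one edge other than $r$ doubled. Otherwise it is $U_{2,4}$. One of these cases occurs $k$ times. Deleting the other blocks leaves $\mathsf B_k^0$ or $\mathsf B_k^1$, a contradiction. ∎

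### 4.2 Counting Patterns

**Lemma 8.** *For all $\kappa,k,w,h,d$ there is a constant $c$ with the following property. Suppose $c_\infty(E)\le\kappa$, $M(E)$ has no $\mathsf B_k^0$ or $\mathsf B_k^1$ minor, and $M(E_X)$ is $(h,w)$-decomposable. Then $|\Pi_X(A)|\le\nu^c$ for every affine space $A$ of dimension at most $d$.*

*Proof.* We use induction on $h$, for all $d$ at once. "Polynomially many" means at most a power of $\nu$ whose exponent depends only on $\kappa,k,w,h,d$. For $h=0$ there are at most $2\nu$ patterns.

Let $h\ge1$. We may assume $A\subseteq\langle X\rangle$. Apply Lemma 7 to $E_X$ and the partition witnessing decomposability. Call a component of $G-S$

- *detached* if it has no neighbor in $R$;
- *thin* if it has a neighbor in $R$ and exactly one element of $N$;
- *thick* if it has a neighbor in $R$ and at least two elements of $N$.

Since $R\subseteq B$, these are all the possibilities.

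Let $x=\operatorname{opt}_X(\beta)$, with $\beta$ ranging over the feasible points of $A$. We divide $X$ into three groups and show that $x$ has polynomially many patterns on each. The product of the three bounds proves the lemma.

*Step 1: the parts in $S$ and the thick components.* There are at most $2w+2kw$ such sets $Y$. Each is $(h-1,w)$-decomposable and has connectivity at most $w$ in $M(E_X)$. The vector $E_Yx_Y$ lies in
$$\langle Y\rangle\cap\big(A+\langle X\setminus Y\rangle\big),$$
an affine space of dimension at most $d+w$. By Lemma 3(a) and induction, $x_Y$ has polynomially many patterns. We multiply these boundedly many bounds.

The remaining components may be numerous, but they share a parameter of small dimension. Write the equations as $x_B=Tx_N+\bar b(\beta)$, and put
$$\tau=T[B\setminus S,N\cap S]\,x_{N\cap S}+\bar b(\beta)_{B\setminus S}.$$
By (3), $\tau$ lies in a fixed affine space $A'$ of dimension at most $d+w$. The rows belonging to a component $K$ read

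$$x_{B\cap K}=T[B\cap K,N\cap K]\,x_{N\cap K}+\tau_{B\cap K}. \tag{4}$$

*Step 2: the detached components.* These behave like the scenarios of a 2-stage program, and we overlay their subdivisions of the parameter space (compare [1, 9]).

By Lemma 7(2), a detached $K$ has no neighbor in $B\cap S$. Its variables therefore occur only in the rows (4), and $E_Kx_K=E_{B\cap K}\tau_{B\cap K}$. By Lemma 3(a),
$$x_K=\operatorname{opt}_K\big(E_{B\cap K}\tau_{B\cap K}\big).$$
The set $K$ is $(h-1,w)$-decomposable. Induction and Lemma 5 give polynomially many affine functions of $\tau$ whose signs determine the pattern of $x_K$.

Collect these functions over all detached components, of which there are at most $n$. They define polynomially many cells of $A'$, and each cell determines the pattern on all detached components together.

*Step 3: the thin components.* Write $K_j$ for the thin component whose element of $N$ is $j$. With the conventions $T_{jj}=1$ and $\tau_j=0$, equation (4) becomes

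$$x_v=T_{vj}x_j+\tau_v\qquad(v\in K_j). \tag{5}$$

All these coefficients are nonzero, because $K_j$ is connected.

Let $\delta_j=0$ if $K_j\cap I=\emptyset$. Otherwise let $\delta_j$ be the least positive number such that $T_{vj}\delta_j\in\mathbb Z$ for all $v\in K_j\cap I$. The *type* of $j$ is the pair $(T[R,j],\delta_j)$. By Lemma 1, tableau entries come from a finite set depending only on $\kappa$. The number $\delta_j$ depends only on which of these values occur. So the number of types is bounded in terms of $\kappa$ and $w$.

If $i$ and $j$ have the same type, then $T[B\cap S,i]=T[B\cap S,j]$ by Lemma 7(2). The equations are therefore preserved by the following *exchange*: raise $x_i$ and lower $x_j$ by the same amount, and update $K_i$ and $K_j$ according to (5). We will use this to show that the components of one type are filled in a greedy order. First we subdivide $A'$ so that this order is constant.

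For $v\in K_j$ and a mark $a$ of $v$, call $(a-\tau_v)/T_{vj}$ a *position* of $j$. It is the value of $x_j$ at which $x_v=a$, and it is affine in $\tau$. There are at most $\nu$ positions in total. Divide $A'$ into cells by the signs of their pairwise differences. Fix a cell that contains the parameter $\tau$ of some optimum.

On this cell the order of the positions, including ties, is constant. This order determines which positions of $j$ make $x_{K_j}$ admissible. List these without repetition as $q_{j,0}(\tau)<\dots<q_{j,m_j}(\tau)$.

- If $\delta_j=0$, the admissible values of $x_j$ form the interval $[q_{j,0},q_{j,m_j}]$.
- If $\delta_j>0$, they form the intersection of an interval with a coset of $\delta_j\mathbb Z$, and each of them is a position. So they are exactly the $q_{j,s}$, and $q_{j,s}-q_{j,s-1}=\delta_j$.

Define the *state* of $j$ to be $s$ if $x_j=q_{j,s}$, and $s-\frac12$ if $q_{j,s-1}<x_j<q_{j,s}$. The cell and the state determine the pattern on $K_j$.

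Put $g_j(\xi)=\sum_{v\in K_j}\hat f_v(T_{vj}\xi+\tau_v)$. For $s\in[m_j]$, the slope of the $s$-th segment is
$$\sigma_{j,s}(\tau)=\frac{g_j(q_{j,s})-g_j(q_{j,s-1})}{q_{j,s}-q_{j,s-1}}\in\mathbb R^{1+n}.$$
Its last $n$ entries depend on neither $s$ nor $\tau$. Its first entry is nondecreasing in $s$, by convexity.

The first entry is also affine in $\tau$ on the cell. If $\delta_j=0$, it is constant, because each $f_v$ stays on one fixed linear piece along the segment. If $\delta_j>0$, the denominator is the constant $\delta_j$, and each term of the numerator evaluates some $f_v$ on a fixed linear piece.

Subdivide the cell by the signs of all differences of these first entries. In total we obtain polynomially many subcells. On each of them, the lexicographic order of all the vectors $\sigma_{j,s}$ is constant.

*Claim. Fix a subcell and a type. Among optima whose parameter lies in the subcell, the vectors of states of the components of that type form a chain in the coordinatewise order.*

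Suppose not. Then there are optima $x,x'$ with parameters $\tau,\tau'$ in the subcell, and indices $i,j$ of that type, such that the state of $i$ is smaller in $x$ than in $x'$ and the state of $j$ is smaller in $x'$ than in $x$. Put
$$s=\lfloor\text{state of } i \text{ in } x\rfloor+1,\qquad s'=\lfloor\text{state of } j \text{ in } x'\rfloor+1.$$
In $x$, we can raise $x_i$ along segment $s$, and we can lower $x_j$ along a segment of index at least $s'$. Perform the exchange with amount $\delta_i=\delta_j$ if this is positive, and with a small positive amount otherwise. The result is feasible and differs from the unique optimum $x$, so it is strictly worse. Since slopes are nondecreasing,
$$\sigma_{i,s}(\tau)\succ\sigma_{j,s'}(\tau).$$
The symmetric argument for $x'$ gives $\sigma_{j,s'}(\tau')\succ\sigma_{i,s}(\tau')$. The order is constant on the subcell, so this is a contradiction, and the claim follows.

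Along a chain, the sum of the states increases strictly, and it is a half-integer in $[0,\nu]$. So each subcell allows at most $2\nu+1$ state vectors per type. As the number of types is bounded, the thin components together have polynomially many patterns. ∎

**Theorem 2.** *For all fixed $\kappa$ and $k$, (MIP) is solvable in polynomial time when $c_\infty(E)\le\kappa$ and $M(E)$ has no $\mathsf F_k$, $\mathsf B_k^0$ or $\mathsf B_k^1$ minor.*

*Proof.* By Lemma 1, $M(E)$ is representable over a fixed finite field. Fans are planar, so Proposition 1 bounds both its branch-width and its branch-depth. Compute a branch decomposition of bounded width by Proposition 2. For each node $X$, the space $A_X$ has bounded dimension, and $M(E_X)$ is $(w,w)$-decomposable for a constant $w$. By Lemma 8, the sets $\Pi_X(A_X)$ have polynomial size. Now apply Lemma 6. ∎

## 5 NP-hardness of Bundles and Fans

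Both reductions start from Subset Sum [15]. After scaling, an instance consists of nonnegative rationals $a_1,\dots,a_k$ with sum at most $\frac12$ and a target $a\in[0,\frac12]$.

### 5.1 Bundles

For $\gamma=0$, the following reduction is a compressed form of the $n$-fold reduction in [1].

**Lemma 9.** *For each $\gamma\in\{0,1\}$, the systems (2) have $c_\infty\le2$, and mixed-integer feasibility on them is NP-hard.*

*Proof.* Up to sign, the circuits within one block, in the coordinates $(y_i,z_i,s_i;x_0)$, are
$$(1,0,1;1),\quad(0,1,-1;\gamma),\quad(1,1,0;1+\gamma),\quad(\gamma,-1,1+\gamma;0).$$
Every other circuit of the parallel connection combines two of the first three, from different blocks, so that $x_0$ cancels. This needs multipliers of absolute value at most $2$. Hence $c_\infty\le2$.

Add $k$ items of size zero and use $2k$ blocks. Require
$$z_i\in\{0,1\},\qquad y_i\in[0,a_i],\qquad s_i\in[a_i-1,0],\qquad x_0=a+\gamma k.$$
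The equation $s_i=y_i-z_i$ forces $y_i=a_iz_i$, and both values of $z_i$ are possible. The linking equation becomes
$$\sum_i a_iz_i+\gamma\sum_i z_i=a+\gamma k.$$
Comparing fractional parts gives $\sum_ia_iz_i=a$. Conversely, a solution of Subset Sum can be padded with zero items to exactly $k$ items. ∎

### 5.2 Fans

**Theorem 3.** *On the systems (1) with all $\alpha_i\in\{1,2\}$, (MIP) is NP-hard, even if each $f_v$ has at most two pieces. On the same systems, it is solvable in polynomial time if $f$ is linear.*

These systems are network matrices with some columns multiplied by $2$, so they have $c_\infty\le2$.

*Proof of hardness.* For each item $i$, use four consecutive equations of the form (1):
$$p_i=\theta_{i-1}+z_i,\qquad q_i=p_i+y_i,\qquad r_i=q_i+2z_i',\qquad \theta_i=r_i+z_i''.$$
The integer variables are $z_i,z_i''\in\{0,1\}$ and $z_i'\in\{-1,0\}$. The continuous variables satisfy
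$$y_i\in[0,a_i],\quad \theta_i\in[0,\tfrac12],\quad p_i,q_i\in[0,2],\quad r_i\in[-1,1],\quad \theta_0=0,\quad \theta_k=a.$$
We minimize
$$\sum_{i=1}^k\big(|p_i-1|+|r_i|+a_iz_i\big).$$

Every feasible solution has $\theta_i=y_1+\dots+y_i$. Indeed, by induction both $\theta_{i-1}+y_i$ and $\theta_i$ lie in $[0,\frac12]$. They differ by the integer $z_i+2z_i'+z_i''$, which must therefore vanish.

It follows that $z_i=z_i''=-z_i'$, and so $r_i=\theta_i-z_i$. The $i$-th term of the objective equals
$$\begin{cases}(1-\theta_{i-1})+\theta_i=1+y_i&\text{if } z_i=0,\\ \theta_{i-1}+(1-\theta_i)+a_i=1+a_i-y_i&\text{if } z_i=1.\end{cases}$$
It is at least $1$, with equality exactly when $y_i=a_iz_i$. So a solution of value $k$ gives $\sum_ia_iz_i=a$. Conversely, any such $z$ extends to a feasible solution of value $k$, by taking $y_i=a_iz_i$ and $z_i''=-z_i'=z_i$. ∎

For linear objectives we combine regeneration intervals from lot-sizing [14] with lists of fractional parts, as in [6].

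*Proof for linear objectives.* Apply the preprocessing of Sect. 2. The marks of a continuous variable are now just its bounds, and $\hat f$ is linear.

Let $\sigma_p$ be the change in $\hat f$ when $x_p$ grows by $1/\alpha_p$ and $t_p,\dots,t_k$ grow by $1$. These vectors are distinct. Sort the continuous variables $x_p$ by increasing $\sigma_p$. A *threshold vector* $\xi\in\mathbb Q^k$ puts an initial segment of this order at the upper bounds, the other continuous $x_p$ at the lower bounds, and the integer $x_p$ at zero. There are at most $k+1$ threshold vectors.

Consider the $\hat f$-optimum and a loose variable $t_h$. Let $t_i,\dots,t_j$ be the maximal run of consecutive loose $t$-variables containing it. Suppose both of the following hold:

- $i=0$, or one of $x_i,\dots,x_h$ is loose;
- $j=k$, or one of $x_{h+1},\dots,x_{j+1}$ is loose.

Then we can raise an interval of the run containing $t_h$ and compensate at its ends, using only loose variables. This gives a kernel vector that contradicts Lemma 3(b).

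So one of the conditions fails. Say it is the first; the second is symmetric. Then $t_{i-1}$ and $x_i,\dots,x_h$ are all at marks.

Let $x_p,x_q$ be continuous, with $p,q\in[i,h]$ and $\sigma_p\prec\sigma_q$. Suppose $x_p$ is below its upper bound and $x_q$ is above its lower bound. Raise $x_p$ by $\varepsilon/\alpha_p$ and lower $x_q$ by $\varepsilon/\alpha_q$. Only loose $t$-variables change, and $\hat f$ changes by $\varepsilon(\sigma_p-\sigma_q)\prec0$, which is impossible.

Hence the continuous variables among $x_i,\dots,x_h$ agree with some threshold vector $\xi$, and
$$t_h\equiv t_{i-1}+\sum_{p=i}^h(\alpha_p\xi_p+b_p)\pmod 1.$$
The mark $t_{i-1}$ has at most two possible residues. Counting the choices of $i$ and $\xi$, we obtain a computable list of $O(k^2)$ possible residues for $t_h$.

The range of $t_h$ has length $O(k)$, so it has $O(k^3)$ candidate values, including its marks. Build a layered graph on the admissible candidates of $t_0,\dots,t_k$. Join two consecutive candidates when the value of $x_h$ that they determine is admissible. With the objective terms as node and arc costs, a shortest path gives an optimum. ∎

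## 6 NP-hardness of Planar Networks

Without planarity, the next statement is due to Conforti et al. [6].

**Lemma 10.** *Mixed-integer feasibility is NP-hard when $E$ is the incidence matrix of a planar digraph, $b\in\{0,\pm1\}^m$, and all bounds lie in $\{0,\frac12,1\}$.*

*Proof.* We use *unit arcs*, which are integer with bounds $[0,1]$, and *half arcs*, which are continuous with bounds $[0,\frac12]$.

We reduce from Exact Cover by 3-Sets [15]. For each element $e$, create a node $e^+$ of supply one and a node $e^-$ of demand one. For each set $\{e_1,e_2,e_3\}$, create a hexagon $p_1q_1p_2q_2p_3q_3$ of half arcs, all directed from the $p$-nodes to the $q$-nodes. Add unit arcs $e_i^+\to p_i$ and $q_i\to e_i^-$ for $i=1,2,3$.

At each node of a hexagon, the two half arcs carry a total of $0$ or $1$. So both are empty or both are full. Hence the six unit arcs of a set all carry $0$ or all carry $1$, and both options are possible. Feasible flows therefore correspond to exact covers.

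Draw the digraph with small uncrossed hexagons and polynomially many crossings, each between two unit arcs. At each crossing, replace a short piece of one of the two arcs by a pair of parallel half arcs. This preserves the possible flows on that arc.

Every crossing is now between a half arc and a unit arc. Turn it into a node with flow conservation, subdividing both arcs. Let $y,y'$ be the flows on the incoming and outgoing half arcs, and $z,z'$ those on the unit arcs. Then $y-y'=z'-z$ is an integer of absolute value at most $\frac12$. So $y=y'$ and $z=z'$, and the node acts exactly as a crossing. The resulting planar instance is equivalent to the original one. ∎

*Proof of Theorem 1.* Fans are planar, so the three cases are exclusive and exhaustive.

In case 1, each of the three families is a chain under taking minors. Hence one value of $k$ works for all three, and Theorem 2 applies.

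In case 2, hardness follows from Lemma 9 or Theorem 3, because $\kappa\ge2$. Lemma 1 and Proposition 1(a) bound the branch-width. Proposition 2 and Lemma 4 then give the algorithm.

Case 3 is Lemma 10. ∎

## 7 Matrices with Unbounded Circuits

**Theorem 4.** *$\mathrm{MIP}(\mathcal M,\infty)$ is solvable in polynomial time if the connected $\mathbb Q$-representable members of $\mathcal M$ have bounded corank. Otherwise it is NP-hard.*

*Proof.* The problem splits over the components of $M(E)$. Consider a component of corank at most $c$. The integer vectors $x_I$ that extend to a solution of its equations form either the empty set or a translate of a lattice of rank at most $c$. A basis can be computed using the Hermite normal form. Substituting it, and adding continuous epigraph variables for $f$, gives a mixed-integer linear program with at most $c$ integer variables. Lenstra's algorithm [21] solves it.

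Now suppose the corank is unbounded. If $\mathcal M$ contains every $U_{1,k}$, then a single equation with arbitrary coefficients is allowed, and this encodes Subset Sum. So assume that $\mathcal M$ omits $U_{1,k}$.

In any fundamental graph of a member of $\mathcal M$, each basic element then has fewer than $k$ neighbors. Induced paths have bounded length. Indeed, a long induced path gives a long system (1) as a minor, and contracting its inner $t$-variables gives a large $U_{1,k'}$.

Take a connected representable member of large corank and a breadth-first tree of its fundamental graph, rooted at a nonbasic element. Remove the basic leaves. The tree is large and has bounded depth, and its basic nodes have fewer than $k$ children. So some nonbasic node $t$ has many children $v_i$, each of which has a child $z_i$.

Each $v_i$ is adjacent to fewer than $k$ of the $z_j$. We can therefore keep at least a $1/(2k)$ fraction of the indices so that $v_i$ and $z_j$ are nonadjacent for $i\ne j$. The fundamental graph on $t$ and the retained $v_i,z_i$ is a tree, so the corresponding minor does not depend on the values of its nonzero entries.

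Hence $\mathcal M$ contains the matroid of every system $v_i=\alpha_it-z_i$ with nonzero rationals $\alpha_i$. Require $t\in[1,Q]\cap\mathbb Z$, $z_i\in\mathbb Z$ and $|v_i|\le\varepsilon$, with the implied bounds on $z_i$. This is the simultaneous Diophantine approximation problem, which is NP-complete by Lagarias [19]. ∎

## 8 Takeaways and Open Problems

With bounded circuits, hardness has three sources. Bundles add up many independent fractional choices. Fans make such choices one after another, with a convex objective enforcing them. Planar graphs need no precision beyond one half. When all three are excluded, the algorithm of Lemma 6 solves the problem exactly in polynomial time.

Some neighboring classifications remain open.

For bounded denominators, our proofs show that the boundary is the exclusion of a planar graph, also for $\kappa=1$ and for linear objectives. For arbitrary denominators, the reduction for fans uses both the coefficient $2$ and a nonlinear objective. We have not determined the boundary of polynomial time for $\kappa=1$, or for linear objectives, among classes that contain all fans.

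If $\mathcal M$ is closed under adding parallel elements, Theorem 1 does hold for linear objectives. Each absolute value in Sect. 5.2 can then be modeled by duplicating a column, which does not change $c_\infty$.

Finally, our algorithm uses the explicit list of breakpoints. Which classes remain tractable when the functions $f_v$ are given only by an oracle?
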